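# Minimax rates for the high-frequency estimation of the Graph Ornstein-Uhlenbeck process on large graphs with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary two-parameter Graph Ornstein-Uhlenbeck (GrOU) process on a known undirected graph with $d$ nodes and at least one edge. It is observed at $N+1$ times in $[0,T]$ under a high-frequency scheme, with no restriction on $d$. The noise is a centred square-integrable Lévy process whose Brownian covariance $\Sigma$ is nonsingular and unknown. We find the minimax rates on every such graph, over the class in which the normalised adjacency matrix and the stationary covariance are bounded by a large constant in the metric of $\Sigma$. The rate is $(T\min(N,d))^{-1/2}$ for the momentum effect and $(Ts_N)^{-1/2}$ for the network effect, where $s_N$ measures the spread between the $N$ largest and the $N$ smallest eigenvalues of the graph. The other eigenvalues, which a continuous record would exploit, do not affect the rates. The lower bound uses Brownian noise with a covariance generated by a random cascade along the spectrum, and an explicit estimator attains it. For Brownian noise on a uniform grid, the corresponding two-point testing threshold is sharp over all nonsingular $\Sigma$.

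## 1. Introduction

Ornstein-Uhlenbeck (OU) processes on graphs describe many interacting series with few parameters. The $\theta$-GrOU process of [4] has only two: a network effect $\theta_1$ and a momentum effect $\theta_2$. Extending [15], Courgeau and Veraart [5] prove that high-frequency observations can reproduce the limit laws of continuous-time drift estimators, even though the covariance $\Sigma$ of the Brownian noise is unknown and unstructured. Their motivation is high-dimensional, but their theorems keep the number of nodes $d$ fixed. Their estimators invert a $d\times d$ matrix of rank at most $N$, so they are undefined when $d>N$.

In this article, we determine how far the agreement between discrete and continuous observation extends to large graphs, at the level of rates. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the row-normalised adjacency matrix and set
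$$s_N:=\sum_{j\le N\wedge\lfloor d/2\rfloor}(\lambda_j-\lambda_{d+1-j})^2. \tag{1.1}$$
Under the sampling scheme of [5], and over the noise class of Definition 2.1 with a large enough constant, the minimax rates are
$$\frac1{\sqrt{Ts_N}}\ \text{ for }\theta_1,\qquad \frac1{\sqrt{T(N\wedge d)}}\ \text{ for }\theta_2 .$$
For a continuous record, the same formulae hold with $d$ in place of $N$. Thus $N$ snapshots of any graph are worth at most a constant times $N$ independent nodes. Two regular graphs with the same continuous-time rates can also have very different discrete-time rates.

The high-frequency theory of [5] has been extended to continuous-time autoregressions in [14] and to edge-indexed processes in [3], in fixed dimension. Minimax results for high-dimensional OU processes [8, 9, 10] quantify the cost of an unknown sparse drift matrix, whereas here the cost comes from $\Sigma$. For network autoregressions, [19] assumes independent errors, and [2, 18] construct feasible generalised least squares estimators under factor or spatial autoregressive covariance structures. We know of no earlier lower bound in these models that captures the cost of an unstructured covariance.

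The closest impossibility result is due to Hoff [12]. In a matrix normal model with at least as many variables as observations, he shows that every test of dependence between observations that is invariant under the general linear group is trivial. Our bound applies to all procedures and gives a rate. It also covers $\theta_1\ne0$, where the space-time covariance is not separable and this invariance is lost. In particular, no repeated eigenvalues are needed.

Several tools are borrowed. We compare mixtures as in Le Cam's method. The prior is a Gaussian model on a tree [17] with random coefficients, and integrating these out gives a chain of Wishart matrices, as in [1]. The step specific to our problem is to index the tree by the spectrum of the graph, with scales that make the information summable over its levels. The estimator is a form of feasible generalised least squares, and its analysis uses the small-ball method of [13].

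Section 2 presents the model and the estimator. Section 3 states the lower and upper bounds, and Section 4 applies them to several topologies. The proofs are given in Appendices A–C.

## 2. The Graph Ornstein-Uhlenbeck process and estimator

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and $\mathrm{TV}$ for the total variation distance. For positive definite $S$, let $\langle x,y\rangle_S:=x^\top S^{-1}y$ and $\|x\|_S^2:=\langle x,x\rangle_S$. Also, $x^{\otimes2}:=xx^\top$. Positive constants $c,C$ may change from line to line and never depend on the graph or on $N$.

### 2.2. The Lévy-driven process on a graph

Let $A=(a_{ij})$ be the known adjacency matrix of an undirected graph with $d$ nodes, no loops and at least one edge. Put $n_i:=1\vee\sum_ja_{ij}$ and $\bar A:=\mathrm{diag}(n_i^{-1})A$. This matrix is similar to a symmetric contraction with zero trace. Hence $\bar A=P\Lambda P^{-1}$ with $P$ real, $\Lambda=\mathrm{diag}(\lambda_j)$ and
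$$1=\lambda_1\ge\dots\ge\lambda_d\ge-1,\qquad \textstyle\sum_j\lambda_j=0.$$
For $u\in\mathbb R^2$, let $Q(u):=u_2I+u_1\bar A$. The $\theta$-GrOU process is the stationary solution of
$$dY_t=-Q(\theta)Y_{t-}\,dt+dL_t,\qquad\theta\in\Theta,$$
where $L$ is a Lévy process. Throughout, $\Theta$ is a fixed compact convex subset of $\{\theta_2>|\theta_1|\}$ with non-empty interior.

We call the components of $P^{-1}Y$ the *spectral coordinates*. They are scalar OU processes with rates $\theta_2+\theta_1\lambda_j$, driven by dependent noises.

**Definition 2.1.** The class $\mathcal P_K$ consists of the pairs $(\theta,L)$ such that $\theta\in\Theta$, the process $L$ is centred and square-integrable with positive definite Brownian covariance $\Sigma$, and
$$\bar A\Sigma\bar A^\top\preceq K\Sigma,\qquad E(Y_0Y_0^\top)\preceq K\Sigma. \tag{2.1}$$

No sparsity, factor structure or bound on the condition number is imposed on $\Sigma$. The jumps may be asymmetric and of finite or infinite activity. As $\Lambda$ is diagonal, any subset of the spectral coordinates inherits (2.1).

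**Definition 2.2.** For $u\in\mathbb R^2$ and an integer $h\ge1$, let $|u|_h^2$ be the sum of the $h\wedge d$ largest among the numbers $(u_2+u_1\lambda_j)^2$, $1\le j\le d$.

### 2.3. High-frequency framework

We observe $Y$ at times $0=t_0<\dots<t_N=T$. Let $\delta_k:=t_k-t_{k-1}$ and $\Delta:=\max_k\delta_k$. For a process $X$, write $X_k:=X_{t_k}$ and $\Delta_kX:=X_k-X_{k-1}$. We work under the sampling scheme of [5, Section 3.1].

**Assumption 1.** As $N\to\infty$, we have $T\to\infty$ and $T\Delta^{1/2}\to0$, and $N\Delta\le\kappa T$ for a constant $\kappa$.

The graph may depend on $N$ in an arbitrary way.

### 2.4. An estimator based on the ends of the spectrum

Let $n:=\lfloor N/(2\kappa)\rfloor$, so that $t_n\le T/2$. Let $h:=\lfloor\gamma n\rfloor$, where $\gamma>0$ is a small absolute constant fixed in Appendix B. Keep the indices
$$\mathcal J:=\{j:\ j\le h\text{ or }j>d-h\},$$
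and let $X$ be the vector of the corresponding spectral coordinates, with eigenvalue matrix $\Lambda_{\mathcal J}$.

**Definition 2.3.** Set
$$\widehat S:=\frac1n\sum_{k\le n}\Big[\delta_k^{-1}(\Delta_kX)^{\otimes2}+\delta_kX_{k-1}^{\otimes2}+\delta_k(\Lambda_{\mathcal J}X_{k-1})^{\otimes2}\Big]$$
and
$$\check\theta_N:=\arg\min_{\vartheta\in\mathbb R^2}\sum_{k>n}\delta_k^{-1}\big\|\Delta_kX+\delta_k(\vartheta_2I+\vartheta_1\Lambda_{\mathcal J})X_{k-1}\big\|^2_{\widehat S}.$$
If $\widehat S$ is singular or the minimiser is not unique, put $\check\theta_N:=0$.

The function $\lambda\mapsto(u_2+u_1\lambda)^2$ is convex, so its $h\wedge d$ largest values on the spectrum occur within $\mathcal J$. Therefore
$$\sum_{j\in\mathcal J}(u_2+u_1\lambda_j)^2\ge|u|_h^2\ge\frac hN|u|_N^2. \tag{2.2}$$

## 3. Asymptotic theory on graphs of arbitrary size

### 3.1. The lower bound

Let $\mathrm P_{\theta,\Sigma}$ be the law of the observations when $L$ is a Brownian motion with covariance $\Sigma$.

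**Theorem 3.1.** Suppose that Assumption 1 holds. There are constants $C$ and $K_0$, depending only on $\Theta$, and for each $K\ge K_0$ a sequence $\varepsilon_N\to0$, with the following property. For every graph and all $\theta,\theta+u\in\Theta$, there is a probability measure $\pi$ on positive definite matrices such that
$$\mathrm{TV}\Big(\int \mathrm P_{\theta,\Sigma}\,\pi(d\Sigma),\ \int \mathrm P_{\theta+u,\Sigma}\,\pi(d\Sigma)\Big)\le C\sqrt T\,|u|_N+\frac CK+\varepsilon_N,$$
and all the models in both mixtures belong to $\mathcal P_K$.

*Proof.* See Appendix A. ∎

**Remark 3.2.** The sequence $\varepsilon_N$ does not depend on the graph, and $|u|_N^2\le2N\|u\|^2$. For large fixed $K$ and $N$, neither effect can therefore be estimated consistently, uniformly over $\mathcal P_K$, by letting $d\to\infty$. This holds along every sequence of graphs.

### 3.2. The upper bound and the minimax rates

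**Theorem 3.3.** Suppose that Assumption 1 holds. For every fixed $K$,
$$\lim_{x\to\infty}\limsup_{N\to\infty}\ \sup_{\text{graphs}}\ \sup_{\mathcal P_K}\ \mathrm P\big(\sqrt T\,|\check\theta_N-\theta|_N>x\big)=0.$$

*Proof.* See Appendix B. ∎

We call $r_N$ the *minimax rate* for $\theta_i$ if two conditions hold. Some estimator has error $O_P(r_N)$ uniformly over $\mathcal P_K$, and for some $c>0$,
$$\liminf_{N\to\infty}\ \inf_{\hat\theta_i}\ \sup_{\mathcal P_K}\mathrm P(|\hat\theta_i-\theta_i|\ge cr_N)\ge1/3 .$$

**Corollary 3.4.** Suppose that Assumption 1 holds and that $K$ exceeds a constant depending only on $\Theta$. Along any sequence of graphs, the minimax rate is $(Ts_N)^{-1/2}$ for $\theta_1$ and $(T(N\wedge d))^{-1/2}$ for $\theta_2$.

*Proof.* Put $\mu_j:=u_2+u_1\lambda_j$. We have $u_1^2(\lambda_j-\lambda_{d+1-j})^2\le2\mu_j^2+2\mu_{d+1-j}^2$, and (1.1) involves at most $2N$ indices, each once. Hence $s_Nu_1^2\le4|u|_N^2$. Since the eigenvalues sum to zero,
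$$|u|_N^2\ge\frac{N\wedge d}{d}\sum_j\mu_j^2=(N\wedge d)\Big(u_2^2+u_1^2\,\frac{\mathrm{tr}\,\bar A^2}{d}\Big). \tag{3.1}$$
Theorem 3.3 now gives both upper bounds.

For the lower bounds, let $\lambda_*$ be a median of the eigenvalues. For $j\le d/2$,
$$(\lambda_j-\lambda_*)^2+(\lambda_{d+1-j}-\lambda_*)^2\le(\lambda_j-\lambda_{d+1-j})^2,$$
so $|(1,-\lambda_*)|_N^2\le s_N$. Also $|(0,1)|_N^2=N\wedge d$. Fix an interior point $\theta$ of $\Theta$ and take
$$u=2c\,(Ts_N)^{-1/2}(1,-\lambda_*)\qquad\text{or}\qquad u=2c\,(T(N\wedge d))^{-1/2}(0,1).$$
As $s_N\ge1$, we have $\theta+u\in\Theta$ for large $N$. For small $c$ and large $K$, the mixtures of Theorem 3.1 are eventually within distance $1/3$. Every test between them then has an error probability of at least $1/3$ under one of them. Apply this to the test that selects the parameter whose $i$-th component is closer to $\hat\theta_i$. ∎

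The next result provides the continuous-time benchmark.

**Proposition 3.5.** Suppose that the whole path on $[0,T]$ is observed, with $T\to\infty$ and $K$ as in Corollary 3.4. Along any sequence of graphs, the minimax rates are $(Ts_d)^{-1/2}$ for $\theta_1$ and $(Td)^{-1/2}$ for $\theta_2$.

*Proof.* See Appendix B. ∎

Hence discrete observations achieve the continuous-time rate for $\theta_2$ if and only if $d=O(N)$. They do so for $\theta_1$ if and only if $s_d=O(s_N)$.

### 3.3. Unrestricted covariance matrices

For testing two parameter values under Brownian noise, the conditions (2.1) can be dropped.

**Theorem 3.6.** Suppose that Assumption 1 holds, the grid is uniform and the noise is Brownian. Let $\theta,\theta'\in\Theta$ and the graph depend on $N$. Define the risk of a test of $\theta$ against $\theta'$ as the sum of its two error probabilities, each maximised over all positive definite $\Sigma$. The infimum of the risk over all tests tends to one if $T|\theta-\theta'|_N^2\to0$, and to zero if $T|\theta-\theta'|_N^2\to\infty$.

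*Proof.* The first claim follows from Theorem 3.1 by letting $N\to\infty$ and then $K\to\infty$. For the second, see Appendix C. ∎

## 4. Impact of the graph topology

The definition (1.1), together with (3.1) at $u=(1,-\lambda_*)$, gives
$$1\vee\Big(\frac{N\wedge d}{d}\,\mathrm{tr}\,\bar A^2\Big)\le s_N\le4N\wedge2\,\mathrm{tr}\,\bar A^2,\qquad \mathrm{tr}\,\bar A^2=\sum_{i,j}\frac{a_{ij}}{n_in_j}. \tag{4.1}$$
For an $r$-regular graph, $\mathrm{tr}\,\bar A^2=d/r$. A disjoint union of cliques of size $r+1$ has eigenvalue $1$ with multiplicity $d/(r+1)$, and its other eigenvalues are negative. A connected $r$-regular Ramanujan graph has at most two eigenvalues outside $[-2/\sqrt r,2/\sqrt r]$. Infinitely many such graphs exist for each $r\ge3$ [16]. These facts and (4.1) yield the following orders of magnitude.

| Graph | $s_N$ (discrete) | $s_d$ (continuous) |
|---|---|---|
| Bounded degrees and no isolated node (polymer, lattice) | $N\wedge d$ | $d$ |
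| Complete graph | $1$ | $1$ |
| Disjoint cliques of size $r+1$ | $N\wedge(d/r)$ | $d/r$ |
| Connected $r$-regular Ramanujan graph | $1+(N\wedge d)/r$ | $d/r$ |

The simulations in [5, Section 6.2] show a much noisier estimate of $\theta_1$ on the complete graph than on the polymer or the lattice. The first two rows show that a gap of this kind is present in the minimax rates themselves.

The last two rows have the same continuous-time rate. By (4.1), they are respectively the best and the worst $r$-regular graphs in discrete time, up to absolute constants. When $d\ge rN$ and $r\le N$, their squared rates for $\theta_1$ differ by a factor of order $r$.

## 5. Conclusion

Under high-frequency sampling, the minimax rates of the $\theta$-GrOU process over $\mathcal P_K$ are governed by the $N$ eigenvalues at each end of the spectrum. The rates of continuous observation survive exactly in the regimes given after Proposition 3.5.

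Some questions remain open. We have not identified the minimax constants. For covariances that violate (2.1), we prove a matching upper bound only for two-point testing. Finally, the covariances in our lower bound need not have bounded condition number, so the bound does not apply to classes that impose one.

## Appendix A: Proof of the lower bound

### A.1. Intuition

If the noise of a coordinate is an unknown random combination of the noises of many others, $N$ snapshots cannot identify the combination. If all these coordinates have the same rate, the new trajectory is the same combination of the old trajectories whatever that rate is, so it carries no further information. If the rates are merely close, it carries a little.

We use this device at every scale of the spectrum. A small independent noise is added at each scale. It must be large enough to ensure (2.1), and small enough for its own information to be summable.

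In this appendix, constants depend only on $\Theta$ unless marked $C_K$. We may assume that $N\ge2$, $T\ge1$ and $\Delta\le1$.

### A.2. The prior

We use two facts about a $k\times l$ standard Gaussian matrix with $k\le l$.

- Its singular values lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13].
- If $k\ge2$, $l-k\ge4$ and $t\ge1$, the inverse of its smallest singular value exceeds $te\sqrt l/(l-k+1)$ with probability at most $t^{-(l-k)}$ [11, Proposition 10.4].

Put $M:=8N$. Let $B$ be an $M\times M$ matrix with independent $\mathcal N(0,1/M)$ entries. Let $\mathcal W:=ZZ^\top/M$, where $Z$ is a $2N\times M$ standard Gaussian matrix. The two facts give an absolute constant $a\ge1$ such that
$$E(1+\|B\|)^2\le a,\qquad E(1+\|\mathcal W\|+\|\mathcal W^{-1}\|)^2\le a. \tag{A.1}$$
Fix an integer $b\ge(2a)^3$.

For $\tau\in[0,1]$, set
$$\mu(\lambda):=u_2+u_1\lambda,\qquad q_\tau(\lambda):=\theta_2+\theta_1\lambda+\tau\mu(\lambda).$$
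On $[-1,1]$, the rates $q_\tau$ lie in an interval $[q_*,q^*]\subset(0,\infty)$ that depends only on $\Theta$.

Call the $N\wedge d$ spectral coordinates with the largest $|\mu(\lambda_j)|$ *free*. We drive them by standard Brownian motions, independent of each other and of everything else. If $d\le N$, this completes the construction, and all terms involving the tree below are absent.

Otherwise, let $\mathcal I$ be the convex hull of the remaining eigenvalues and let $\mu_*:=\max_{\mathcal I}|\mu|$. The maximum is attained at an endpoint, so
$$N\mu_*^2\le|u|_N^2. \tag{A.2}$$

Choose $\ell_*\ge1$ with $b^{\ell_*}\ge d$. At each level $\ell<\ell_*$, the vertices of the tree are the $b^\ell$ equal subintervals of $\mathcal I$, obtained by successive subdivision. The label $\lambda_v$ of such a vertex is its left endpoint. At level $\ell_*$, there is one leaf for each remaining spectral coordinate. It is labelled by its eigenvalue and attached to an interval of level $\ell_*-1$ containing that eigenvalue.

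Level $\ell$ has at most $b^\ell$ vertices. If $v$ has level $\ell\ge1$ and parent $p$, then
$$|\lambda_v-\lambda_p|\le2b^{1-\ell},\qquad|\mu(\lambda_v)-\mu(\lambda_p)|\le2\mu_*b^{1-\ell}. \tag{A.3}$$

Give each vertex a block of $M$ coordinates, and let $\Lambda^\sharp$ be the diagonal matrix equal to $\lambda_vI_M$ on block $v$. Take independent copies $B_v$ of $B$ and put $\sigma_\ell:=b^{-\ell/3}$. Define an invertible matrix $F$ by
$$(Fz)_{\rm root}=z_{\rm root},\qquad(Fz)_v=B_v^\top(Fz)_p+\sigma_\ell z_v .$$
The *enlarged process* is the stationary OU process with drift matrix $q_\tau(\Lambda^\sharp)$ and Brownian covariance $\Sigma^\sharp:=FF^\top$.

Keep the first coordinate of each leaf, adjoin the free coordinates and multiply by $P$. The result is a GrOU process on the given graph with parameter $\theta+\tau u$. Its Brownian covariance $\Sigma$ is random, positive definite and the same for every $\tau$.

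### A.3. Intermediate results

Let $U:=F^{-1}\Lambda^\sharp F-\Lambda^\sharp$, with row blocks $U_v$, and put $\Xi^2:=\sum_v\|U_v\|^2$. Then $\|U\|\le\Xi$ and $\|U\|_F\le\sqrt M\,\Xi$.

**Lemma A.1.** We have $E\,\Xi^2\le4b^2$. Moreover, (2.1) holds for every $\tau$ with $C_1(1+\Xi^2)$ in place of $K$, where $C_1$ depends only on $\Theta$.

*Proof.* For a function $f$ and a non-root vertex $v$, the recursion gives
$$(F^{-1}f(\Lambda^\sharp)Fz)_v=f(\lambda_v)z_v+\sigma_\ell^{-1}\big(f(\lambda_v)-f(\lambda_p)\big)B_v^\top(Fz)_p .$$
Hence
$$F^{-1}f(\Lambda^\sharp)F=f(\Lambda^\sharp)+f^{[1]}U, \tag{A.4}$$
where $f^{[1]}$ is diagonal and equals $(f(\lambda_v)-f(\lambda_p))/(\lambda_v-\lambda_p)$ on block $v$. We set it to zero at the root and whenever $\lambda_v=\lambda_p$.

The map $z\mapsto B_v^\top(Fz)_p$ has norm at most $\prod_w(1+\|B_w\|)$, where $w$ runs over the $\ell$ non-root vertices on the path to $v$. By (A.1) and (A.3),
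$$E\,\Xi^2\le\sum_{\ell\ge1}b^\ell\cdot b^{2\ell/3}\cdot4b^{2-2\ell}a^\ell=4b^2\sum_{\ell\ge1}(ab^{-1/3})^\ell\le4b^2 .$$
Next, (A.4) gives
$$\|F^{-1}\Lambda^\sharp F\|\le1+\Xi,\qquad\|F^{-1}e^{-tq_\tau(\Lambda^\sharp)}F\|\le e^{-q_*t}(1+Ct\,\Xi).$$
The first bound yields the first condition in (2.1) for the enlarged process. Squaring the second and integrating over $t\ge0$ yields the other. Both conditions pass to subsets of coordinates, and they clearly hold for the independent free coordinates. ∎

For a smooth kernel $\omega(\lambda,\lambda')$, let $\Sigma^\sharp\odot\omega$ be the matrix with blocks $\omega(\lambda_v,\lambda_w)\Sigma^\sharp_{vw}$. Let $[\omega]$ be the largest of the suprema of $|\partial_1\omega|$, $|\partial_2\omega|$ and $|\partial_1\partial_2\omega|$ on $[-1,1]^2$. The next bound does not depend on the size of the tree.

**Lemma A.2.** If $\omega$ vanishes on the diagonal, then
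$$\|F^{-1}(\Sigma^\sharp\odot\omega)F^{-\top}\|_F\le[\omega]\sqrt M\,\Xi(2+\Xi).$$

*Proof.* First consider a product kernel $\omega=f(\lambda)g(\lambda')$, without the diagonal condition. By (A.4), the matrix equals $(f(\Lambda^\sharp)+f^{[1]}U)(g(\Lambda^\sharp)+g^{[1]}U)^\top$. Its $(v,w)$ block is
$$\omega(\lambda_v,\lambda_v)1_{\{v=w\}}I_M+\alpha_{vw}U_{vw}+\alpha'_{vw}(U^\top)_{vw}+\alpha''_{vw}(UU^\top)_{vw}.$$
Here $\alpha$, $\alpha'$ and $\alpha''$ are divided differences of $\omega$ in the first variable, the second variable and both variables.

On a finite set of labels, every kernel is a sum of products, so the formula holds in general by linearity. Under the hypothesis its first term vanishes, and the divided differences are bounded by $[\omega]$. Conclude using $\|UU^\top\|_F\le\|U\|\,\|U\|_F$. ∎

We now replace the sampled process by a *surrogate* from which the matrices $B_v$ can be integrated out exactly. Put
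$$\varphi(x):=\frac{1-e^{-x}}x,\qquad g_k(q):=\sqrt{\delta_k\varphi(2q\delta_k)},\qquad\zeta(q):=\frac{q-1}{q+1},$$
and
$$f_r(q):=\frac{\sqrt2\,\zeta(q)^r}{q+1}\quad(0\le r\le N-2),\qquad f_{N-1}(q):=\frac{\zeta(q)^{N-1}}{\sqrt{2q}} .$$
Fix $\rho\in(0,1)$ with $|\zeta|\le\rho$ on $[q_*,q^*]$.

Given $F$, draw $2N$ independent $\mathcal N(0,\Sigma^\sharp)$ vectors indexed by $1-N,\dots,N$. The free coordinates receive independent standard Gaussian variables instead. For a single coordinate with rate $q=q_\tau(\lambda)$ and inputs $\xi=(\xi_{1-N},\dots,\xi_N)$, define
$$x_0:=\sum_{r=0}^{N-1}f_r(q)\xi_{-r},\qquad x_k:=e^{-q\delta_k}x_{k-1}+g_k(q)\xi_k\quad(1\le k\le N). \tag{A.5}$$
Let $\mathcal E:=\{C_1(1+\Xi^2)\le K\}$.

**Lemma A.3.** Given $F$, the total variation distance between the surrogate and the sampled enlarged process, with the free coordinates adjoined, tends to zero. The convergence is uniform on $\mathcal E$ and over graphs, $\theta$, $u$ and $\tau$.

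*Proof.* Write $q=q_\tau(\lambda)$ and $q'=q_\tau(\lambda')$. Under both laws, the initial vector and the vectors of normalised innovations $(x_k-e^{-q\delta_k}x_{k-1})/g_k(q)$ are independent centred Gaussians.

The true initial covariance is $\Sigma^\sharp\odot(q+q')^{-1}$. On $\mathcal E$ it is at least $\Sigma^\sharp/C_K$, because $\|F^{-1}q_\tau(\Lambda^\sharp)F\|\le C_K$. Summing a geometric series shows that its difference from the surrogate covariance has kernel
$$\omega_0=\big(\zeta(q)\zeta(q')\big)^{N-1}\Big(\frac1{q+q'}-\frac1{2\sqrt{qq'}}\Big).$$
This vanishes on the diagonal, and $[\omega_0]\le CN^2\rho^{2N}$.

The $k$-th normalised innovation has covariance $\Sigma^\sharp$ in the surrogate. In the true model it has covariance $\Sigma^\sharp+\Sigma^\sharp\odot\omega_k$, where
$$\omega_k=\psi(q\delta_k,q'\delta_k),\qquad\psi(x,y):=\frac{\varphi(x+y)}{\sqrt{\varphi(2x)\varphi(2y)}}-1 .$$
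The function $\psi$ is smooth, symmetric and zero on the diagonal, so its gradient also vanishes there. Hence $[\omega_k]\le C\Delta^2$.

As all these kernels vanish on the diagonal, the two laws agree on the free coordinates. For the rest, we use the inequality
$$\mathrm{TV}(\mathcal N(0,V_1),\mathcal N(0,V_2))\le\tfrac32\|V_1^{-1/2}(V_2-V_1)V_1^{-1/2}\|_F$$
of [7, Theorem 1.1]. With Lemma A.2, it bounds the squared distance by $C_KM(N^4\rho^{4N}+N\Delta^4)$. This tends to zero, because $N\Delta^2\le\kappa T\Delta\to0$. ∎

We reveal extra data for each surrogate coordinate, namely the whole vector
$$y:=(\xi_{1-N},\dots,\xi_{-1},x_0,\dots,x_N)\in\mathbb R^{2N}.$$
Since $f_0$ and the $g_k$ are positive, $\xi=R(q)y$ for an invertible matrix $R(q)$. Put $D(q):=R'(q)R(q)^{-1}$.

**Lemma A.4.** Uniformly on $[q_*,q^*]$, we have $\|D(q)\|_F^2+\|D'(q)\|_F^2\le CT$.

*Proof.* Differentiate (A.5) with $y$ held fixed. The rows of $D$ with negative index vanish, and
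$$(D\xi)_0=-\frac1{f_0}\sum_rf_r'\,\xi_{-r},\qquad(D\xi)_k=\frac{\delta_ke^{-q\delta_k}x_{k-1}-g_k'\xi_k}{g_k}.$$
Since $|\zeta|\le\rho<1$, the vector $(f_r)_r$ and its first two derivatives have bounded norms.

As a linear form in $\xi$, the variable $x_k$ has coefficients $e^{-qt_k}f_r(q)$ and $e^{-q(t_k-t_l)}g_l(q)$ for $l\le k$. This coefficient vector and its derivative have bounded norms, because
$$\sum_{l\le k}\delta_l(1+t_k-t_l)^2e^{-2q_*(t_k-t_l)}\le C.$$
Finally, $g_k\asymp\sqrt{\delta_k}$, and the first two derivatives of $\log g_k$ are $O(\delta_k)$. So in both $D$ and $D'$, row $0$ has norm at most $C$ and row $k\ge1$ has norm at most $C\sqrt{\delta_k}$. ∎

The next lemma is the core of the proof.

**Lemma A.5.** Let $\widetilde{\mathrm P}_\tau$ be the joint law of all the vectors $y$, with the matrices $B_v$ integrated out. Its Fisher information in $\tau$ is at most $CT|u|_N^2$.

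*Proof.* A free coordinate contributes $\frac12\mu(\lambda_j)^2\|D+D^\top\|_F^2$. By Lemma A.4, these contributions total at most $CT|u|_N^2$.

For a vertex $v$, collect its inputs in a $2N\times M$ matrix $E_v$. The data at $v$ are $Y_v=R_v^{-1}E_v$, where $R_v:=R(q_\tau(\lambda_v))$. By construction,
$$E_v=E_pB_v+\sigma_\ell Z_v,$$
with $Z_v$ standard Gaussian. Order the vertices by level. Given all earlier vertices, the columns of $E_v$ are independent $\mathcal N(0,C_v)$ vectors, where
$$C_v:=W_p+\sigma_\ell^2I,\qquad W_p:=E_pE_p^\top/M=R_pY_pY_p^\top R_p^\top/M .$$
At the root, this holds with $W_p:=0$ and $\sigma_0=1$.

We first control the conditioning of $C_v$. We can write $W_v=C_v^{1/2}\mathcal W_vC_v^{1/2}$, where the $\mathcal W_v$ are independent copies of $\mathcal W$. Thus
$$\|C_v\|\le\|C_p\|\,\|\mathcal W_p\|+1,\qquad\|C_v^{-1}\|\le\|C_p^{-1}\|\,\|\mathcal W_p^{-1}\|.$$
By induction, both norms are at most
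$$\Pi_v:=\prod_w\big(1+\|\mathcal W_w\|+\|\mathcal W_w^{-1}\|\big),$$
where $w$ runs over the $\ell$ strict ancestors of $v$. By (A.1), $E\,\Pi_v^2\le a^\ell$.

The conditional covariance of a column of $Y_v$ is $R_v^{-1}C_vR_v^{-\top}$. Put
$$G_v:=(\partial_\tau R_v)R_v^{-1}=\mu(\lambda_v)D(q_\tau(\lambda_v)).$$
With $Y_p$ held fixed, the derivative of that covariance in $\tau$ is $R_v^{-1}H_vR_v^{-\top}$, where
$$H_v=(G_p-G_v)W_p+W_p(G_p-G_v)^\top-\sigma_\ell^2(G_v+G_v^\top).$$
Note that the inherited noise enters only through the difference $G_p-G_v$. By (A.3) and Lemma A.4,
$$\|G_v\|_F\le C\mu_*\sqrt T,\qquad\|G_p-G_v\|_F\le C\mu_*b^{1-\ell}\sqrt T .$$
The matrices $W_p\preceq C_v$ commute, so $\|W_pC_v^{-1/2}\|\le\|C_v\|^{1/2}$. The conditional information at $v$ is therefore
$$\frac M2\|C_v^{-1/2}H_vC_v^{-1/2}\|_F^2\le CMT\mu_*^2\,\Pi_v^2\,\big(b^{2-2\ell}+b^{-4\ell/3}\big).$$
The conditional scores are martingale differences, so their variances add. The whole tree contributes at most
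$$CMT\mu_*^2\sum_{\ell\ge0}(ab)^\ell\big(b^{2-2\ell}+b^{-4\ell/3}\big)\le CNT\mu_*^2,$$
by the choice of $b$. Conclude with (A.2). ∎

### A.4. Main argument

*Proof of Theorem 3.1.* The density of $\widetilde{\mathrm P}_\tau$ is positive and smooth in $\tau$. Integrating its derivative over $[0,1]$ and applying the Cauchy–Schwarz inequality with Lemma A.5 gives
$$\mathrm{TV}(\widetilde{\mathrm P}_0,\widetilde{\mathrm P}_1)\le C\sqrt T\,|u|_N .$$
By Lemma A.1 and Markov's inequality, $\mathrm P(\mathcal E^c)\le C/K$. Choose $K_0$ so that this is less than one for $K\ge K_0$, and let $\pi$ be the law of $\Sigma$ given $\mathcal E$. All the resulting models lie in $\mathcal P_K$.

Conditioning on $\mathcal E$ moves each surrogate mixture by at most $C/K$ in total variation. Next, discard the extra data and replace the surrogate by the sampled enlarged process. By Lemma A.3, this replacement costs $o(1)$, uniformly. The observations are a fixed function of the sampled enlarged process and the free coordinates, so the triangle inequality completes the proof. ∎

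## Appendix B: Proofs for the estimator

### B.1. Proof of Theorem 3.3

Constants may now depend on $\Theta$, $K$ and $\kappa$. All stochastic orders are uniform over graphs and over $\mathcal P_K$. Let $m:=|\mathcal J|\le2\gamma n$.

The estimator is unchanged if we transform $X$ linearly and conjugate $\Lambda_{\mathcal J}$ accordingly. We may therefore suppose that the Brownian covariance of $X$ is $I$. Write $Q(u):=u_2I+u_1\Lambda_{\mathcal J}$ in these coordinates, and $Q:=Q(\theta)$.

By (2.1), $\|\Lambda_{\mathcal J}\|\le\sqrt K$ and $V:=EX_0^{\otimes2}\preceq KI$. The total noise covariance is $QV+VQ^\top\preceq CI$. The Gaussian part $V_0:=\int_0^\infty e^{-tQ}e^{-tQ^\top}dt$ of $V$ satisfies $cI\preceq V_0\preceq KI$, and
$$\frac d{dt}\,e^{-tQ}V_0e^{-tQ^\top}=-e^{-tQ}e^{-tQ^\top}\preceq-K^{-1}e^{-tQ}V_0e^{-tQ^\top}.$$
Consequently,
$$\|e^{-tQ}\|\le Ce^{-ct}. \tag{B.1}$$

Schur's inequality states that the squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. With (2.2), it gives
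$$H(u):=\|Q(u)\|_F^2\ge c|u|_N^2. \tag{B.2}$$

Define $\epsilon_k:=X_k-e^{-\delta_kQ}X_{k-1}$ and write $\Delta_kX+\delta_kQX_{k-1}=\epsilon_k+r_k$. Then $\|r_k\|\le C\delta_k^2\|X_{k-1}\|$, so
$$E\sum_{k\le N}\delta_k^{-1}\|r_k\|^2\le Cm\Delta^2T\le C\Delta T^2\to0. \tag{B.3}$$

*Step 1: the weight matrix.* The vectors $\epsilon_k/\sqrt{\delta_k}$ are independent and centred, with covariances at most $CI$. This and the bounds above give $E\widehat S\preceq CI$.

For large $N$, each of these vectors is the sum of a Gaussian vector with covariance at least $I/2$ and an independent vector. Hence
$$\mathrm P\big(|x^\top\epsilon_k|>\sqrt{\delta_k}/4\big)\ge1/2\qquad\text{for every unit vector }x.$$
The sets $\{y:|x^\top y|>1/4\}$ have Vapnik–Chervonenkis dimension at most an absolute constant times $m$. Consider their empirical frequencies among the first $n$ vectors. By symmetrisation and Sauer's lemma, the expected largest deviation of these frequencies from their means is at most an absolute constant times $\sqrt{(m/n)\log(en/m)}$. Fix $\gamma$ so that this is at most $1/8$.

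By the bounded differences inequality, all the frequencies are at least $1/4$ with probability tending to one. On that event,
$$\frac1n\sum_{k\le n}\delta_k^{-1}\epsilon_k^{\otimes2}\succeq\frac I{64}.$$
The left-hand side is at most $C\widehat S+Cn^{-1}\sum_{k\le n}\delta_k^{-1}r_k^{\otimes2}$. By (B.3), the event $\mathcal A:=\{\widehat S\succeq cI\}$ has probability tending to one. We work on $\mathcal A$ from now on.

*Step 2: the information.* Let $\widehat H(u):=\|\widehat S^{-1/2}Q(u)\|_F^2$. By the Cauchy–Schwarz inequality,
$$\frac{H(u)}{\widehat H(u)}\le\frac{\|\widehat S^{1/2}Q(u)\|_F^2}{H(u)}.$$
The supremum of the right-hand side over $u\ne0$ is at most the sum of its values on an $H$-orthonormal basis of $\mathbb R^2$. That sum has bounded expectation, so $\sup_uH(u)/\widehat H(u)=O_P(1)$.

Now consider
$$J(u):=\sum_{k>n}\delta_k\|Q(u)X_{k-1}\|_{\widehat S}^2 .$$
Condition on the process up to $t_n$ and on the entire jump part of the noise. The remaining randomness in $X_t$ is $\int_{t_n}^te^{-(t-s)Q}d\mathbb W_s$, with $\mathbb W$ a standard Brownian motion. Thus $J(u)$ is the squared norm of a possibly non-centred Gaussian vector.

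The covariance of this vector has trace at least $cT\widehat H(u)$, since the stochastic integral has covariance at least $cI$ for $t\ge t_n+1$. By (B.1), its $(k,l)$ block has norm at most
$$C\widehat H(u)\sqrt{\delta_k\delta_l}\,e^{-c|t_{k-1}-t_{l-1}|}.$$
Schur's test with weights $\sqrt{\delta_k}$ then bounds its operator norm by $C\widehat H(u)$.

For a Gaussian vector $g$, we have $\mathrm{Var}\|g\|^2\le4\|\mathrm{Cov}(g)\|\,E\|g\|^2$. So the conditional mean $\bar J(u)$ of $J(u)$ is at least $cT\widehat H(u)$, and the conditional variance is at most $C\bar J(u)^2/T$. Apply Chebyshev's inequality to the two vectors of a $\bar J$-orthonormal basis and to their sum. This shows that $J\ge\bar J/2$ on all of $\mathbb R^2$ with probability tending to one. Hence
$$\sup_{u\ne0}\frac{TH(u)}{J(u)}=O_P(1). \tag{B.4}$$

*Step 3: the score.* Let $Z(u):=\sum_{k>n}\langle Q(u)X_{k-1},\epsilon_k\rangle_{\widehat S}$. Both $\widehat S$ and $\mathcal A$ are determined at time $t_n$, so orthogonality of martingale differences gives
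$$E[Z(u)^21_{\mathcal A}]\le CTH(u).$$
By linearity in $u\in\mathbb R^2$, it follows that $\sup_u|Z(u)|/\sqrt{TH(u)}=O_P(1)$.

At $u=\check\theta_N-\theta$, the normal equations and (B.3) give
$$J(u)=-Z(u)-\sum_{k>n}\langle Q(u)X_{k-1},r_k\rangle_{\widehat S}\le O_P(1)\sqrt{TH(u)}+o_P(1)\sqrt{J(u)}.$$
By (B.4), $J(u)=O_P(1)$, and then $TH(u)=O_P(1)$. Conclude with (B.2). ∎

### B.2. Proof of Proposition 3.5

A continuous record reveals $\Sigma$ through the continuous part of the quadratic covariation. Let $\hat\theta$ minimise
$$\vartheta\mapsto\int_0^T\langle Q(\vartheta)Y_{t-},dY_t\rangle_\Sigma+\frac12\int_0^T\|Q(\vartheta)Y_t\|_\Sigma^2\,dt .$$
In the preceding proof, the restriction on $m$ was used only in Step 1 and in (B.3). Steps 2 and 3 therefore apply with all $d$ coordinates, $t_n=0$, $\widehat S=I$ after whitening, integrals in place of sums and no remainder. They give $\sqrt T|\hat\theta-\theta|_d=O_P(1)$.

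Conversely, take Brownian noise with $\Sigma=PP^\top$, which is admissible for large $K$. The spectral coordinates are then independent. By Girsanov's theorem, the Kullback–Leibler divergence between $\theta$ and $\theta+u$ is at most $C(1+T)|u|_d^2$, including the initial laws. Pinsker's inequality and the proof of Corollary 3.4, with $d$ in place of $N$, complete the argument. ∎

## Appendix C: Proof for unrestricted covariance matrices

We prove the second claim of Theorem 3.6. Take $n:=\lfloor N/2\rfloor$ and $h:=\lfloor n/32\rfloor$, and define $\mathcal J$ and $X$ as in Section 2.4. Let $\Phi$ and $\Phi'$ be the diagonal one-step transition matrices of $X$ under $\theta$ and $\theta'$. Put
$$e_k:=X_k-\Phi X_{k-1},\qquad e_k':=X_k-\Phi'X_{k-1},\qquad\widehat\Gamma:=\frac1n\sum_{k\le n}\big(e_k^{\otimes2}+e_k'^{\otimes2}\big).$$
The test chooses $\theta$ when
$$\sum_{k>n}\big(\|e'_k\|_{\widehat\Gamma}^2-\|e_k\|^2_{\widehat\Gamma}\big)>0 .$$
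By symmetry, it suffices to show that under $\theta$ this statistic is positive with probability tending to one. All bounds below are uniform in $\Sigma$.

Under $\theta$, the $e_k$ are independent $\mathcal N(0,\Gamma)$ vectors for some positive definite $\Gamma$. With $\Psi:=\Phi-\Phi'$, we have $e_k'=e_k+\Psi X_{k-1}$. The statistic equals $J+2Z$, where
$$J:=\sum_{k>n}\|\Psi X_{k-1}\|^2_{\widehat\Gamma},\qquad Z:=\sum_{k>n}\langle\Psi X_{k-1},e_k\rangle_{\widehat\Gamma}.$$
Schur's inequality and (2.2) give
$$\chi:=E\|\Psi X_0\|_\Gamma^2=\sum_{l\ge0}\|\Gamma^{-1/2}\Psi\Phi^l\Gamma^{1/2}\|_F^2\ge\sum_{j\in\mathcal J}\frac{\Psi_{jj}^2}{1-\Phi_{jj}^2}\ge c\Delta|\theta-\theta'|_N^2 .$$
Therefore $N(1\wedge\chi)\to\infty$.

Let $\chi_1$ and $\chi_2$ be the averages of $\|\Psi X_{k-1}\|_\Gamma^2$ over $k\le n$ and over $k>n$. Markov's inequality gives $\chi_1/\chi=O_P(1)$. The ratio $\chi_2/\chi$ has the law of $\sum_ia_ig_i^2$, with independent standard Gaussians $g_i$ and non-negative weights summing to one. Its Laplace transform at $s>0$ is at most $(1+2s)^{-1/2}$. Taking $s=1/(2\eta)$ gives $\mathrm P(\chi_2\le\eta\chi)\le\sqrt{e\eta}$.

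Since $|\mathcal J|\le n/16$, the first fact in Appendix A.2 shows that $\Gamma/2\preceq n^{-1}\sum_{k\le n}e_k^{\otimes2}\preceq2\Gamma$ with probability tending to one. On this event,
$$\Gamma/2\preceq\widehat\Gamma\preceq(6+2\chi_1)\Gamma,\qquad J\ge\frac{(N-n)\chi_2}{6+2\chi_1}.$$
Hence $J\to\infty$ in probability.

The same event is determined at time $t_n$. On it, $Z$ has conditionally Gaussian centred increments whose conditional variances sum to at most $2J$. The exponential martingale then shows that $\exp(-Z/4-J/16)$ has conditional expectation at most one. If $J+2Z\le0$, the exponent is at least $J/16$. For every $x>0$, it follows that
$$\mathrm P(J+2Z\le0)\le e^{-x/16}+\mathrm P(J<x)+o(1).$$
Let $N\to\infty$ and then $x\to\infty$. ∎

## References

[1] Aitchison, L., Yang, A. and Ober, S. W. (2021). Deep kernel processes. *Proceedings of the 38th International Conference on Machine Learning*.

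[2] Chen, E. Y., Fan, J. and Zhu, X. (2020). Community network auto-regression for high-dimensional time series. arXiv:2007.05521.

[3] Chen, J. and Veraart, A. E. D. (2026). Edge-indexed network time series with graph Ornstein-Uhlenbeck dynamics. arXiv:2605.15907.

[4] Courgeau, V. and Veraart, A. E. D. (2022). Likelihood theory for the graph Ornstein-Uhlenbeck process. *Statistical Inference for Stochastic Processes* **25** 227–260.

[5] Courgeau, V. and Veraart, A. E. D. (2022). High-frequency estimation of the Lévy-driven graph Ornstein-Uhlenbeck process. *Electronic Journal of Statistics* **16** 4863–4925. Section numbers refer to arXiv:2008.10930.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366.

[7] Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

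[8] Dexheimer, N. and Jeszka, N. (2026). Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176.

[9] Dexheimer, N. and Strauch, C. (2022). On Lasso and Slope drift estimators for Lévy-driven Ornstein–Uhlenbeck processes. arXiv:2205.07813.

[10] Gaïffas, S. and Matulewicz, G. (2019). Sparse inference of the drift of a high-dimensional Ornstein-Uhlenbeck process. *Journal of Multivariate Analysis* **169** 1–20.

[11] Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53** 217–288.

[12] Hoff, P. D. (2015). Limitations on detecting row covariance in the presence of column covariance. arXiv:1512.09020.

[13] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* **2015** 12991–13008.

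[14] Lucchese, L., Pakkanen, M. S. and Veraart, A. E. D. (2026). Estimation and inference for multivariate continuous-time autoregressive processes. *Annals of Applied Probability* **36** 703–743.

[15] Mai, H. (2014). Efficient maximum likelihood estimation for Lévy-driven Ornstein-Uhlenbeck processes. *Bernoulli* **20** 919–957.

[16] Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* **182** 307–325.

[17] Willsky, A. S. (2002). Multiresolution Markov models for signal and image processing. *Proceedings of the IEEE* **90** 1396–1458.

[18] Yin, H., Safikhani, A. and Michailidis, G. (2021). A general modeling framework for network autoregressive processes. arXiv:2110.09596.

[19] Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Annals of Statistics* **45** 1096–1123.
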